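\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsfonts,latexsym}
\usepackage[cmex10]{amsmath}
\usepackage{cite}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\bigskip\noindent{\bf #1}}
\newcommand{\done}{\mbox{}\hfill$\Box$}

\begin{document}
\title{The price of an inter-sample spacing constraint: minimax estimation of multiband Gaussian spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If samples must be at least $d$ apart, irregular sampling still permits consistent estimation of a spectrum confined to a known finite band, even far beyond the Nyquist limit $\pi/d$. This paper determines how many samples it takes. We estimate the power in the bands $[-x,x]$ for stationary Gaussian processes whose spectral densities obey a normalization that excludes spectral lines. We allow every sampling rule that respects the constraint, including rules that depend on earlier sample values. For spectra supported on $[-W,W]$ with $Wd\ge1$, the minimax error from $n$ samples is shown to be $\min\{1,e^{Wd}/(Wd\sqrt n)\}$, up to absolute constants. Consequently, uniformly consistent estimation is possible exactly when $Wd-\frac12\log n-\log\log n\to-\infty$. More generally, we find the minimax error for every known symmetric finite union of bands, up to constants that depend only on its shape. The exponent is the maximum of a Martin function, and the power of $Wd$ is $-1$, $-\frac12$ or $0$ according to where that maximum is attained. We also find the order of the irreducible error caused by power outside the bands. A fixed jittered sampling scheme and an explicit quadratic estimator attain these orders.
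\end{abstract}

\section{Introduction}\label{S1}

Uniform samples at spacing $d$ determine the spectrum of a stationary process if that spectrum is confined to $[-\pi/d,\pi/d]$. For any wider band, they suffer from aliasing. Shapiro and Silverman \cite{Silverman} discovered that random sampling times can remove this ambiguity. Their idea was developed by Beutler \cite{Beutler} and by Masry \cite{Masrynew,Masrypoisson}, who obtained consistent estimators from Poisson samples of any average rate.

A Poisson sampler occasionally takes two samples arbitrarily close together, which a physical device cannot do. Srivastava and Sengupta \cite{SS10} examined what is left of the theory when the spacing is at least $d$. The covariance function is then hidden at all lags in $(0,d)$. They proved that no point process sampling scheme is alias-free for all spectra, while suitable renewal schemes are alias-free, in Masry's sense, for any finite band. They later constructed a consistent estimator for spectra with a known, arbitrarily large, bounded support \cite{SS13}. That paper is the closest earlier work.

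These results leave the practical question open. The bandwidth $W$ may be as large as we please, and yet $W=\infty$ is impossible, so the difficulty must grow with $W$. How wide a spectrum can be estimated from a given number $n$ of samples, and how should the samples be placed? We know of no lower bound for this problem, and of no analysis in which $Wd$ grows with $n$.

In this paper, we answer the question for Gaussian processes, with the error measured on band powers and the spectral density normalized as in Section~\ref{S2}. Let the spectrum be supported on a known symmetric finite union of bands $S$, with highest frequency $W\ge1/d$. The smallest worst-case error, over all estimators and all constrained sampling rules, is of the order
$$\min\left\{1,\ \frac{e^{Md}}{(Wd)^{\kappa}\sqrt n}\right\}.$$
Here $M>0$ and $\kappa\in\{0,\frac12,1\}$ are computed from the band edges, and the implied constants depend only on the shape $S/W$. For $S=[-W,W]$ we have $M=W$ and $\kappa=1$. In that case the role of the Nyquist frequency $\pi/d$ is taken over by
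$$\frac{\frac12\log n+\log\log n}{d}.$$
Thus irregular sampling gains a factor of about $(\log n)/2\pi$ in bandwidth, and no sampling rule gains more.

For a single band, an exponential factor can be anticipated from the asymptotics of the prolate spheroidal eigenvalues \cite{Fuchs,Slepian}. Related instabilities of deterministic extrapolation are studied in \cite{LS,BDM}. Those results do not settle the present problem. Here the statistician chooses the lags, may concentrate them where they are most informative, and may do so after seeing part of the data. Also, the spectrum may have several bands.

Our proofs rest on one holomorphic function, which yields both the estimator and the least favourable spectra. Its ingredients are classical. It is built from the comb map of Akhiezer, Levin, Marchenko and Ostrovskii (see \cite{MO,EY}), and its phases are corrected by a bounded factor, in the spirit of Widom \cite{Widom}. The use of such a function as a weight in Cauchy's formula goes back to Carleman \cite{Carleman}. Martin functions have recently appeared in a different sampling problem, that of optimal reconstruction windows \cite{Windows}.

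Section~\ref{S2} describes the sampling rules, the spectra and the risk. Section~\ref{S3} gives the minimax results, first for spectra confined to $S$ and then for spectra that leak outside it. Section~\ref{S4} constructs the optimal scheme and estimator. Section~\ref{S5} contains examples, and Section~\ref{S6} some concluding remarks. All proofs are in the appendix.

\section{Notions of Sampling and Risk}\label{S2}

Let $X=\{X(t),\ t\in\R\}$ be a real stationary Gaussian process with mean zero, even spectral density $\phi$ and covariance function
$$C(t)=\int_{-\infty}^\infty e^{i\lambda t}\phi(\lambda)\,d\lambda .$$
We wish to estimate the spectral distribution, written in the form
$$\Phi(x)=\int_{-x}^{x}\phi(\lambda)\,d\lambda,\qquad x\ge0 .$$
Differences of $\Phi$ give the power in any band. The process is observed at times $t_1,\ldots,t_n$ that satisfy the following assumptions.

\head{Assumption A1.} Each $t_j$ is a measurable function of $X(t_1),\ldots,X(t_{j-1})$ and of an auxiliary random variable that is independent of $X$.

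\head{Assumption A2.} $|t_i-t_j|\ge d$ whenever $i\ne j$.

\bigskip
These assumptions admit deterministic, jittered and renewal schemes, as well as adaptive ones. They exclude a sampler that watches the signal between samples.

The power of a Gaussian spectral line cannot be estimated consistently from one realization. Some bound on the peaks of $\phi$ is therefore needed. Put
$$\|f\|_*=\frac1d\sum_{k\in\mathbb Z}\ \operatorname*{ess\,sup}_{k/d\le\lambda\le(k+1)/d}|f(\lambda)| .$$
This is an upper Riemann sum for $\int|f|$. In particular,
\begin{equation}\label{star}
\|f\|_1\le\|f\|_*\le\|f\|_1+\frac{\operatorname{TV}(f)}d,\qquad\|f\|_\infty\le d\|f\|_*,
\end{equation}
where $\operatorname{TV}$ denotes total variation.

\head{Assumption A3.} $\|\phi\|_*\le1$.

\bigskip
This normalizes the power of $X$, and imposes no smoothness on $\phi$. Next, let
$$S=\bigcup_{j=1}^N[a_j,b_j],\qquad a_1<b_1<\cdots<a_N<b_N=W,$$
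be a known set with $S=-S$. We call its components {\it bands}, and write $S^c=\R\setminus S$. The level of the spectrum outside $S$ is measured by a dimensionless number $p\ge0$.

\head{Assumption A4.} $\displaystyle W\int_{S^c}\Bigl(1+\frac{\lambda^2}{W^2}\Bigr)\phi(\lambda)^2\,d\lambda\le p^2$.

\bigskip
The case $p=0$ is that of spectra supported on $S$. For any $p$, Assumptions A3 and A4 imply $\int|\lambda|^{1/4}\phi(\lambda)d\lambda<\infty$. Hence $X$ has a version with continuous paths, and we use this version.

\head{Definition 1.} The minimax risk is
$$R_n(S,d,p)=\inf\ \sup_{\phi}\ \sup_{0\le x\le W}\E\bigl|\widehat\Phi(x)-\Phi(x)\bigr| .$$
The infimum is over all sampling rules satisfying A1 and A2, and over all estimators based on the samples and the auxiliary variable. The first supremum is over all spectral densities satisfying A3 and A4.

\bigskip
We write $A\lesssim B$ if $A\le cB$ for a constant $c$ depending only on the shape $S/W$, and $A\asymp B$ if $A\lesssim B\lesssim A$. The constants never depend on $n$, $d$, $p$, $x$ or $\phi$.

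\section{Estimation under Constraint}\label{S3}

\subsection{Multiband spectra}

Let $D(\lambda)=\prod_{j=1}^N(\lambda-a_j)(\lambda-b_j)$. There is a unique real monic polynomial $P$ of degree $N$ such that
\begin{equation}\label{periods}
\int_{a_j}^{b_j}\frac{P(u)}{\sqrt{|D(u)|}}\,du=0,\qquad j=1,\ldots,N .
\end{equation}
Define $m(\lambda)=0$ on $S^c$, and
$$m(\lambda)=\left|\int_{a_j}^{\lambda}\frac{P(u)}{\sqrt{|D(u)|}}\,du\right|,\qquad a_j\le\lambda\le b_j .$$
This is the restriction to $\R$ of the symmetric Martin function of the plane slit along $S^c$. It is even and has a single peak in each band. Let
$$M=\max m,\qquad\Gamma=\{\lambda\ge0:\ m(\lambda)=M\},$$
and set
$$\kappa=\begin{cases}1&\mbox{if $\Gamma=\{0\}$,}\\ 1/2&\mbox{if $\Gamma$ consists of one positive number,}\\ 0&\mbox{if $\Gamma$ has more than one element.}\end{cases}$$
The cost of the constraint is the number
\begin{equation}\label{K}
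K=(Wd)^{-\kappa}e^{Md}.
\end{equation}

\head{Theorem 1.} For all $n\ge1$ and all $d$ with $Wd\ge1$,
$$R_n(S,d,0)\asymp\min\left\{1,\frac K{\sqrt n}\right\}.$$

\bigskip
Thus the number of samples needed for a small error $\epsilon$ is of the order $K^2/\epsilon^2$. The upper bound is attained by a non-adaptive scheme, so adaptation gains at most a constant factor. The lower bound also applies to estimation of the density in $L^1$, since the $L^1$ error dominates the error in any band power.

The three values of $\kappa$ have a simple explanation. The perturbations of $\phi$ that are hardest to detect are concentrated near $\pm\Gamma$. They must be even, and they must have integral zero because the variance of $X$ is observable. If $\Gamma$ has two elements, power can be moved from one peak to the other. If it has one positive element, power must be moved between the two sides of a peak, which is easier to detect. If $\Gamma=\{0\}$, evenness forbids this too, and power must be moved between the centre of the peak and its flanks.

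\subsection{Lowpass spectra}

For $S=[-W,W]$ the shape is fixed, so the constants in Theorem~1 are absolute. We obtain a finite-sample counterpart of the Nyquist criterion.

\head{Theorem 2.} There are absolute constants $c_1,c_2>0$ such that, for all $n\ge1$ and $Wd\ge1$,
$$c_1\min\left\{1,\frac{e^{Wd}}{Wd\sqrt n}\right\}\le R_n([-W,W],d,0)\le c_2\min\left\{1,\frac{e^{Wd}}{Wd\sqrt n}\right\}.$$
Consequently, for bandwidths $W_n\ge1/d$, we have $R_n([-W_n,W_n],d,0)\to0$ if and only if
$$W_nd-\tfrac12\log n-\log\log n\to-\infty .$$

\bigskip
Theorem~2 reconciles the positive and negative results of \cite{SS10}. Every fixed bandwidth eventually lies below the threshold. The threshold, however, moves only logarithmically with the sample size.

\subsection{Nearly bandlimited spectra}

For $p>0$ the class contains non-bandlimited spectra, and the aliasing found in \cite{SS10} returns. The next theorem gives its size.

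\head{Theorem 3.} For all $n\ge1$, $p\ge0$ and $Wd\ge1$,
$$R_n(S,d,p)\asymp\min\left\{1,\ K\left(\frac1{\sqrt n}+\frac p{\sqrt{Wd}}\right)\right\}.$$

\bigskip
The second term does not decrease with $n$. It comes from two spectra whose samples have exactly the same distribution under every rule satisfying A1 and A2. Hence accurate estimation far beyond the Nyquist limit has two requirements. The sample must be exponentially large, and the spectrum outside $S$ must be known to be exponentially small.

\section{Construction of an Optimal Estimator}\label{S4}

We first describe the sampling scheme. Let $\xi_1,\xi_2,\ldots$ be independent of each other and of $X$, with the arcsine density $1/(\pi\sqrt{1-u^2})$ on $(-1,1)$. Take
\begin{equation}\label{design}
t_j=(3j+\xi_j)\,d .
\end{equation}
This scheme satisfies A1 and A2, and does not depend on $S$, $n$ or $p$. Let $q_l$ be the density of $t_{j+l}-t_j$. The intervals
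$$J_l=[(3l-2)d,\,(3l+1)d),\qquad l\ge1,$$
partition $[d,\infty)$. The arcsine law is chosen because it gives $q_l\ge1/(2\pi d)$ almost everywhere on $J_l$, so that all permitted lags are well represented.

We next express $\Phi(x)$ in terms of the observable covariances. In the upper half-plane, take the branch of $\sqrt D$ that behaves like $z^N$ at infinity. Let $\Theta$ be the primitive of $P/\sqrt D$ with $\Theta(z)-z\to0$ at infinity. As shown in Lemma~1 below, $\Theta$ is real on $S^c$, and $\Theta=\omega_j+im$ on the $j$th band, with a real constant $\omega_j$.

Fix smooth, real, compactly supported functions $\eta_j$, equal to $1$ on the $j$th band and to $0$ on the others. Choose them as functions of $\lambda/W$, with mirror-image functions for mirror-image bands. For $s>0$, choose $\beta_j\in[-\pi,\pi]$ congruent to $s\omega_j$ modulo $2\pi$, with opposite values on mirror-image bands. Define
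\begin{equation}\label{F}
\rho_s(z)=\exp\left\{\frac1\pi\int\frac{\sum_j\beta_j\eta_j(u)}{u-z}\,du\right\},\qquad F_s(z)=e^{-is\Theta(z)}\rho_s(z).
\end{equation}
On the real axis we use boundary values from above. The factor $\rho_s$ makes $F_s$ positive on every band.

Given $x\in[0,W]$, let $\psi=\one_{[-x,x]}$, and put
$$\alpha=\frac{\int_S\psi F_d}{\int_SF_d}\in[0,1],\qquad\chi=(\psi-\alpha)\one_S,\qquad G(z)=\frac1{\pi i}\int_S\frac{\chi(u)F_d(u)}{u-z}\,du .$$
The function $Q=\operatorname{Re}(G/F_d)$ turns out to equal $\chi$ on $S$, and to have the form
\begin{equation}\label{Q}
Q(\lambda)=\int_d^\infty k(t)\cos(\lambda t)\,dt
\end{equation}
with a real, square integrable $k$. For spectra supported on $S$, it follows that
$$\Phi(x)=\alpha C(0)+\int_d^\infty k(t)C(t)\,dt .$$
No hidden lag appears in this formula. We estimate the integral by weighting each product of samples with the inverse density of its lag, as in Masry's estimator \cite{Masrynew}. With $L=(3\lfloor n/2\rfloor+1)d$, let
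$$w_l(t)=\frac{k(t)\,(1-t/L)_+\,\one_{J_l}(t)}{q_l(t)},$$
\begin{equation}\label{estim}
\widehat\Phi(x)=\frac\alpha n\sum_{j=1}^nX(t_j)^2+\sum_{l=1}^{\lfloor n/2\rfloor}\frac1{n-l}\sum_{j=1}^{n-l}w_l(t_{j+l}-t_j)X(t_j)X(t_{j+l}).
\end{equation}

\head{Theorem 4.} Let $Wd\ge1$, and let $\phi$ satisfy A3 and A4. Under the scheme (\ref{design}), the estimator (\ref{estim}) satisfies
$$\E\bigl(\widehat\Phi(x)-\Phi(x)\bigr)^2\lesssim K^2\left(\frac1n+\frac{p^2}{Wd}\right)$$
for all $n\ge1$ and $x\in[0,W]$.

\bigskip
The estimator does not require knowledge of $p$. After truncation to $[0,1]$, it attains the order of the minimax risk in Theorems~1--3.

\section{Examples}\label{S5}

Consider first a lowpass spectrum. Widening the band by one Nyquist frequency increases $Wd$ by $\pi$. This multiplies $K^2$, the order of the required sample size, by a factor that approaches $e^{2\pi}\approx535$. By Theorem~3, the admissible out-of-band level falls at the same time by a factor that approaches $e^\pi$, or about $13.6$~dB.

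The simulations in \cite{SS10} have $W=2\pi$ and $\sqrt n\approx32$. The corresponding values of $K$ are about $85$ for $d=1$ and $2.3\times10^4$ for $d=2$. Our constants are unspecified and our bounds concern the worst case, so this comparison is only indicative. It suggests that a better estimator alone could not have given uniformly good results at these spacings.

Now let $S=[-b,-a]\cup[a,b]$, with $0<a<b$. Then $P(\lambda)=\lambda^2-\gamma^2$, where $\gamma\in(a,b)$ is determined by (\ref{periods}). We have $\kappa=1/2$ and
$$M=\int_a^\gamma\frac{\gamma^2-u^2}{\sqrt{(u^2-a^2)(b^2-u^2)}}\,du .$$
If $a\to\infty$ with $b-a$ fixed, then $M\to(b-a)/2$. A lowpass set of the same total length has $M=b-a$. Thus the exponent is not determined by the occupied bandwidth or by the highest frequency. It depends on the arrangement of the bands.

\section{Concluding remarks}\label{S6}

A minimum spacing leaves band powers estimable at the rate $n^{-1/2}$ on any known finite union of bands, but multiplies the error by $K$. For the Gaussian classes considered here, this factor cannot be reduced by more than a constant through any choice of estimator or of sampling times. The same factor governs the sensitivity to power outside the bands.

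The results have some limitations. The constants are not identified, and they may deteriorate as bands merge or shrink. The estimator needs to know $S$. The lower bounds cover renewal schemes, but the upper bound has been proved only for the jittered scheme (\ref{design}). It would be useful to know which renewal schemes are also optimal, and how the factor $K$ combines with smoothness when the target is the density itself.

\appendix

Replacing $X(t)$ by $X(t/W)$, we assume throughout that $W=1$ and $d\ge1$. Put
$$\Lambda=Kd^{-1/2}.$$
We begin with five lemmas. The proof of Theorem~4, given last, uses only the first three.

\head{Lemma 1.} The polynomial $P$ exists and is unique. The function $m$ is even, and has exactly one critical point inside each band, which is a nondegenerate maximum. The function $\Theta$ is continuous on the closed upper half-plane, is real on $S^c$, and equals $\omega_j+im$ on the $j$th band. Moreover:
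\begin{enumerate}
\item[(i)] $F_s>0$ on $S$, and $F_s(-\lambda)=\overline{F_s(\lambda)}$ on $\R$;
\item[(ii)] $|F_s|\asymp e^{sm}$ on $\R$, and each derivative of $\rho_s$ is bounded on $\R$, uniformly in $s$;
\item[(iii)] for each $s$, the function $e^{isz}F_s(z)$ and its reciprocal are bounded in the upper half-plane.
\end{enumerate}

\head{Proof.} A nonzero real polynomial satisfying (\ref{periods}) changes sign inside every band, so its degree is at least $N$. Hence the linear system for the $N$ lower coefficients of $P$ is nonsingular, and $P$ has one simple zero in each band. By uniqueness, $P(-z)=(-1)^NP(z)$. Therefore $P/\sqrt D=1+O(z^{-2})$ at infinity, so $\Theta$ is well defined and $\Theta(-\bar z)=-\overline{\Theta(z)}$. The singularities of $\Theta'$ at the band edges are integrable. It follows that $\Theta(z)-z$ is continuous and bounded on the closed half-plane.

Move along the real axis from right to left. The function $\sqrt D$ acquires a factor $i$ at each band edge, and $P$ changes sign once in each band. Thus $\Theta'>0$ on $S^c$. On each band, $\Theta'/i$ is real, positive to the left of the zero of $P$ and negative to its right. By (\ref{periods}), $\operatorname{Im}\Theta$ vanishes at all band edges. This proves the assertions about $m$ and $\Theta$. It also shows that mirror-image bands have opposite values of $\omega_j$, so the $\beta_j$ can be chosen as described.

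The function $\vartheta=\sum\beta_j\eta_j$ is odd, and is a combination of fixed smooth functions with bounded coefficients. Its Cauchy integral $\log\rho_s$ is therefore bounded on the closed half-plane, together with each of its derivatives, uniformly in $s$. On $\R$ its imaginary part is $\vartheta$ and its real part is even. On the $j$th band, the argument of $F_s$ is $-s\omega_j+\beta_j\in2\pi\mathbb Z$. Statements (i)--(iii) follow.\done

\bigskip
Fix $\gamma\in\Gamma$, and fix a symmetric compact neighbourhood $U$ of $\Gamma\cup(-\Gamma)$ in the interior of $S$.

\head{Lemma 2.} For $d\ge1$,
\begin{gather}
\bigl\|(|\lambda^2-\gamma^2|+d^{-\kappa})\,e^{dm}\one_S\bigr\|_*\lesssim\Lambda,\qquad 1\le\sup_{S\setminus U}e^{dm}\lesssim\Lambda,\label{lapup}\\
\int_Ue^{dm}\,d\lambda\gtrsim d^\kappa\Lambda,\qquad\inf_{\theta\in\R}\int_U|\lambda^2-\theta|\,e^{dm}\,d\lambda\gtrsim\Lambda .\label{laplow}
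\end{gather}

\head{Proof.} Let $\delta(\lambda)$ be the distance from $\lambda$ to $\Gamma\cup(-\Gamma)$. By Lemma~1, $M-m\asymp\delta^2$ on $S$. In each of the three cases defining $\kappa$, we have $|\lambda^2-\gamma^2|\lesssim\delta^{2\kappa}$ on $S$. The first function in (\ref{lapup}) is therefore $\lesssim Ke^{-cd\delta^2}$ for some $c>0$, and its norm is $\lesssim Kd^{-1/2}$ by (\ref{star}). On $S\setminus U$, the function $m$ stays below $M$ by a fixed amount. This proves (\ref{lapup}).

For a small fixed $c'>0$, the set $\{\delta\le c'd^{-1/2}\}$ lies in $U$ and has length $\asymp d^{-1/2}$. On it, $e^{dm}\asymp e^{Md}$. The average of $|\lambda^2-\theta|$ over this set is $\gtrsim d^{-\kappa}$ for every $\theta$. For $\kappa=1$ and $\kappa=1/2$, this follows by rescaling $\lambda-\gamma$ by $d^{1/2}$. For $\kappa=0$, it holds because $\theta$ cannot be close to the squares of two different elements of $\Gamma$. This proves (\ref{laplow}).\done

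\head{Lemma 3.} Let $t_1,\ldots,t_n$ be fixed times satisfying A2, and let $\Sigma=(C(t_i-t_j))_{i,j}$. Then $\|\Sigma\|\le(1+2\pi)\|\phi\|_*$. If $\phi\ge c_0$ on an interval of length $\ell$, then $\Sigma\ge c_0(\ell-2\pi/d)I$.

\head{Proof.} The inequality of Montgomery and Vaughan \cite{MV} states that, for every interval $J$ and all complex $c_j$,
$$\left|\int_J\Bigl|\sum_jc_je^{i\lambda t_j}\Bigr|^2d\lambda-|J|\sum_j|c_j|^2\right|\le\frac{2\pi}d\sum_j|c_j|^2 .$$
The quadratic form of $\Sigma$ is $\int|\sum c_je^{i\lambda t_j}|^2\phi(\lambda)\,d\lambda$. Apply the inequality to the intervals $[k/d,(k+1)/d]$ for the first claim, and to the given interval for the second.\done

\bigskip
The next lemma supplies the least favourable perturbation. Its covariance is small at {\it every} permitted lag, and not merely on average. This is what defeats a sampler that concentrates on a few lags.

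\head{Lemma 4.} For $d\ge4$, there are a real even function $h$ supported on $S$ and a number $x\in(0,1]$ such that
$$\|h\|_*=1,\qquad\int h=0,\qquad\left|\int_{-x}^xh\right|\gtrsim1,$$
and such that $g(t)=\int e^{i\lambda t}h(\lambda)\,d\lambda$ satisfies
\begin{equation}\label{leak}
|g(t)|+|g'(t)|\lesssim\frac1K\,\frac{d^2}{t^2},\qquad|t|\ge d-1 .
\end{equation}

\head{Proof.} We have $\Theta''=(P'D-PD'/2)/D^{3/2}$, and the numerator is a nonzero polynomial. Let $Z$ consist of the band edges and the zeros of $\Theta''$ in $S^c$. This set is finite and symmetric. Define
$$r(z)=\prod_{\zeta\in Z}(z-\zeta)^{\nu}\,\left(\frac{\sin(z/\mu)}{z}\right)^{\mu},$$
where the large even integers $\nu$ and $\mu$ are chosen below and depend only on $S$. The function $r$ is even, entire of exponential type $1$, and positive in the interior of $S$. Put $s=d-2$, and
$$f=F_s\,r\,\one_S,\qquad\theta=\frac{\int\lambda^2f}{\int f},\qquad h_0=(\lambda^2-\theta)f,\qquad x=\sqrt\theta .$$
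Then $f$ is even, $0\le f\lesssim e^{dm}$ on $S$, and $f\gtrsim e^{dm}$ on $U$. Also $0<x\le1$ and $\int h_0=0$. By Lemma~2,
$$|\theta-\gamma^2|\le\frac{\int|\lambda^2-\gamma^2|f}{\int f}\lesssim d^{-\kappa}.$$
Another application of Lemma~2 gives $\|h_0\|_*\lesssim\Lambda\lesssim\|h_0\|_1$. Since $h_0\le0$ on $[-x,x]$ and $h_0\ge0$ elsewhere, $|\int_{-x}^xh_0|=\frac12\|h_0\|_1$. So $h=h_0/\|h_0\|_*$ has the first three properties. For (\ref{leak}), it suffices to prove that the Fourier transform $g_0$ of $h_0$ satisfies
\begin{equation}\label{leak0}
|g_0(t)|+|g_0'(t)|\lesssim d^{-1/2}\,d^2/t^2,\qquad t\ge s+1 .
\end{equation}

Let $t\ge s+1$ and $j\in\{0,1\}$. If $\mu$ is large, Lemma~1(iii) shows that $(iz)^je^{izt}F_s(z)(z^2-\theta)r(z)$ is $O(|z|^{-2})$ in the closed upper half-plane. Its integral over $\R$ is therefore zero. Hence
$$g_0^{(j)}(t)=-\int_{S^c}e^{i\lambda t}e^{-is\Theta(\lambda)}u(\lambda)\,d\lambda,\qquad u=(i\lambda)^j(\lambda^2-\theta)\,r\rho_s .$$
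The function $u$ vanishes to high order at the band edges and at infinity. Two integrations by parts give
\begin{equation}\label{osc}
g_0^{(j)}(t)=\frac{s^2}{t^2}\int_{S^c}e^{i(\lambda t-s\Theta(\lambda))}v(\lambda)\,d\lambda,\qquad
v=-\Theta'^2u-\frac is(\Theta''u+2\Theta'u')+\frac{u''}{s^2}.
\end{equation}

Let $\sigma(\lambda)=\min\{\operatorname{dist}(\lambda,Z),(1+|\lambda|)^{-1}\}$. Since $\Theta'$ is algebraic, there is a number $B>0$, depending only on $S$, such that
$$|\Theta''|\gtrsim\sigma^B,\qquad|\Theta'|+|\Theta''|+|\Theta'''|\lesssim\sigma^{-B}\qquad\mbox{on }S^c\setminus Z .$$
By Lemma~1(ii), we can choose first $\nu$ and then $\mu$ so large that $|v|+|v'|\lesssim\sigma^{B+3}$ on $S^c$, uniformly in $d$.

We use van der Corput's lemma in the following form \cite[Ch.~VIII, \S1.2]{Stein}. If $\varphi$ is real and smooth, and $|\varphi''|\ge A$ on an interval $J$, then
$$\left|\int_Je^{i\varphi}v\right|\le cA^{-1/2}\left(\sup_J|v|+\int_J|v'|\right),$$
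with an absolute constant $c$. For $l\ge0$, the part of $S^c$ on which $2^{-l-1}<\sigma\le2^{-l}$ consists of a bounded number of intervals, each of length $\lesssim2^l$. On them, the phase in (\ref{osc}) has second derivative of modulus $\gtrsim s2^{-lB}$, whatever the value of $t$. The integral in (\ref{osc}) is thus
$$\lesssim s^{-1/2}\sum_{l\ge0}2^{lB/2}\,2^{-l(B+3)}\,2^l\lesssim d^{-1/2}.$$
This proves (\ref{leak0}).\done

\bigskip
We shall use Le Cam's two-point method \cite[Ch.~2]{Tsybakov}. The following version applies to adaptive rules.

\head{Lemma 5.} Suppose that the spectral densities $\phi_0\pm\phi_1$ satisfy A3 and A4, and that $\int\phi_0>0$. For times $t_1,\ldots,t_n$, let $\Sigma_0$ and $\Delta$ be the matrices with entries $\int e^{i\lambda(t_i-t_j)}\phi_0\,d\lambda$ and $\int e^{i\lambda(t_i-t_j)}\phi_1\,d\lambda$. Suppose that
$$\bigl\|\Sigma_0^{-1/2}\Delta\Sigma_0^{-1/2}\bigr\|\le\frac1{3\sqrt n}$$
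for all times satisfying A2. Then $R_n(S,d,p)\ge\frac12|\int_{-x}^x\phi_1|$ for every $x\in[0,1]$.

\head{Proof.} The matrix $\Sigma_0$ is nonsingular, because a nonzero exponential sum has only isolated zeros. Fix a sampling rule. Let $\PP_0$ and $\PP_\pm$ be the joint laws of the auxiliary variable and the vector $Y$ of samples, under $\phi_0$ and $\phi_0\pm\phi_1$.

Condition on the auxiliary variable. Each time $t_j$ is then a function of the earlier samples. By induction, the conditional law of $X(t_j)$ given those samples is the Gaussian law obtained by treating $t_1,\ldots,t_j$ as fixed. This has two consequences. First, the density of $Y$ is the centred Gaussian density whose covariance matrix is evaluated at the realized times. Second, under $\PP_0$ the standardized one-step prediction errors are independent standard normal variables. Their sum of squares is $|y|^2$, where $y=\Sigma_0^{-1/2}Y$. So $\E_0|y|^2=n$.

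Put $V=\Sigma_0^{-1/2}\Delta\Sigma_0^{-1/2}$. The terms linear in $V$ cancel in the sum
$$\log\frac{d\PP_0}{d\PP_+}+\log\frac{d\PP_0}{d\PP_-}=\frac12\log\det(I-V^2)+y^{\top}\bigl\{(I-V^2)^{-1}-I\bigr\}y\le\frac{|y|^2}{8n}.$$
Hence the Kullback--Leibler divergences of $\PP_0$ from $\PP_+$ and from $\PP_-$ add up to at most $1/8$. By Pinsker's inequality and the triangle inequality, the total variation distance between $\PP_+$ and $\PP_-$ is at most $1/\sqrt8<1/2$. The two values of $\Phi(x)$ differ by $2|\int_{-x}^x\phi_1|$. The two expected errors of any estimator therefore add up to at least $|\int_{-x}^x\phi_1|$.\done

\head{Proof of Theorem 1.} The estimator $0$ has error at most $1$. Together with Theorem~4, this gives the upper bound.

For the lower bound, let $c_0=1/(4N+4)$, so that $\|c_0\one_S\|_*\le1/2$ by (\ref{star}). Fix $d_1\ge4$ with $2\pi/d_1\le(b_1-a_1)/2$. For $d\ge d_1$, take $h$ and $x$ from Lemma~4, and put
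$$\phi_0=c_0\one_S+\tfrac14|h|,\qquad\phi_1=\tfrac\epsilon4h,\qquad0<\epsilon\le1 .$$
The functions $\phi_0\pm\phi_1$ are nonnegative, and satisfy A3 and A4 with $p=0$. By Lemma~3, $\|\Sigma_0^{-1}\|\lesssim1$.

The diagonal of $\Delta$ vanishes, because $\int h=0$. By A2, the $l$th nearest sampling time on either side of $t_i$ is at distance at least $ld$ from it. So (\ref{leak}) bounds each absolute row sum of $\Delta$ by a constant times $\epsilon K^{-1}\sum_{l\ge1}l^{-2}$. Since $\Delta$ is symmetric, $\|\Delta\|\lesssim\epsilon/K$. Lemma~5 therefore applies with $\epsilon=\min\{1,cK/\sqrt n\}$ for a small constant $c$. It gives $R_n(S,d,0)\gtrsim\epsilon$.

For $1\le d\le d_1$ we have $K\asymp1$. Apply Lemma~5 with $\phi_0=c_0\one_S$, $\phi_1=\phi_0/(3\sqrt n)$ and $x=1$. This gives $R_n(S,d,0)\gtrsim n^{-1/2}$, and completes the proof.\done

\head{Proof of Theorem 2.} For $S=[-W,W]$, we have $P(\lambda)=\lambda$ and $m(\lambda)=\sqrt{W^2-\lambda^2}$ on $S$. Thus $M=W$ and $\kappa=1$, and the first statement is a case of Theorem~1.

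Let $T(y)=y-\log y$. By the first statement, the risk tends to zero if and only if $T(W_nd)-\frac12\log n\to-\infty$. For $y_n=\frac12\log n+\log\log n$, we have $T(y_n)-\frac12\log n\to\log2$. The function $T$ increases on $[1,\infty)$, with slope between $1/2$ and $1$ on $[2,\infty)$. So the condition is equivalent to $W_nd-y_n\to-\infty$.\done

\head{Proof of Theorem 3.} The upper bound follows from Theorem~4, as before. Since $R_n(S,d,p)\ge R_n(S,d,0)$, it remains to prove that
\begin{equation}\label{floor}
R_n(S,d,p)\gtrsim\min\{1,p\Lambda\},\qquad p>0 .
\end{equation}
We claim that there are a real even function $H$ and a number $x\in(0,1]$ such that
\begin{equation}\label{H}
\|H\|_*\le2,\qquad\left|\int_{-x}^xH\right|\gtrsim1,\qquad\int_{S^c}(1+\lambda^2)H^2\lesssim\Lambda^{-2},
\end{equation}
and such that the Fourier transform of $H$ vanishes at $t=0$ and for $|t|\ge d$. Given this claim, take $\phi_0=\epsilon|H|/4$ and $\phi_1=\epsilon H/4$, with $\epsilon=\min\{1,cp\Lambda\}$ for a small constant $c$. Then $\phi_0\pm\phi_1$ are nonnegative and satisfy A3 and A4. Moreover, $\Delta=0$ for all times satisfying A2. Lemma~5 now gives (\ref{floor}).

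To prove the claim for large $d$, take $h$, $g$ and $x$ from Lemma~4. Let $\tau$ be a smooth even function with $0\le\tau\le1$ and $|\tau'|\le2$, equal to $0$ for $|t|\le d-1$ and to $1$ for $|t|\ge d$. Let $h_1$ be the function with Fourier transform $g\tau$. By (\ref{leak}) and Plancherel's theorem, applied to $g\tau$, to $tg\tau$ and to their first derivatives,
$$\int(1+\lambda^2)h_1^2\lesssim\frac d{K^2}=\Lambda^{-2},\qquad\int(1+\lambda^2)h_1'^2\lesssim\frac{d^3}{K^2}=d^2\Lambda^{-2}.$$
The Cauchy--Schwarz inequality and (\ref{star}) give $\|h_1\|_*\lesssim1/\Lambda$, which tends to zero as $d\to\infty$. The function $H=h-h_1$ has Fourier transform $g(1-\tau)$, and equals $-h_1$ on $S^c$. It has the required properties for all $d\ge d_2$, where $d_2$ depends only on $S$.

For $1\le d\le d_2$ we have $\Lambda\asymp1$. Fix a nonzero real even Schwartz function $H$ with $\|H\|_1+\|H'\|_1\le2$, whose Fourier transform is supported on $[-1,1]$ and vanishes at $0$. Since $H$ is analytic, $\int_{-x}^xH\ne0$ for some $x\in(0,1]$. This function satisfies the claim.\done

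\head{Proof of Theorem 4.} Write $F=F_d$. We treat in turn the kernel $k$, the lag densities, the bias and the variance.

\medskip\noindent{\it The kernel.} The function $\chi F$ is real, even and square integrable. Its Cauchy integral $G$ belongs to the Hardy space $H^2$ of the upper half-plane, with $\operatorname{Re}G=\chi F$ and $G(-\lambda)=\overline{G(\lambda)}$ on $\R$. Since $F$ is positive on $S$, we get $Q=\chi$ on $S$. By Lemma~1(iii), $G/F\in e^{idz}H^2$. The Paley--Wiener theorem gives
$$\frac{G(\lambda)}{F(\lambda)}=\int_d^\infty k(t)e^{i\lambda t}\,dt,\qquad k\in L^2 .$$
The symmetry of $G$ and $F$ shows that $k$ is real. This proves (\ref{Q}), and $\int k^2=\pi^{-1}\int_\R Q^2$.

We next show that $\|Q\|_2\lesssim\Lambda$. On $S$, we have $|Q|\le1\lesssim\Lambda$. On $S^c$, we have $|Q|\lesssim|G|$ by Lemma~1(ii). Split the integral defining $G$ into the parts over $S\setminus U$ and over $U$. By (\ref{lapup}), $|\chi F|\lesssim\Lambda$ on $S\setminus U$. The Cauchy integral is bounded on $L^2$, so the first part has $L^2$ norm $\lesssim\Lambda$. For the second part, let $y\in S^c$. Evenness of $\chi F$ and the positive distance between $U$ and $S^c$ give
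$$\int_U\frac{\chi F}{u-y}\,du=\int_U\frac{y\,\chi F}{u^2-y^2}\,du=\frac y{\gamma^2-y^2}\int_U\chi F\,du+O\left(\frac1{1+|y|}\int_U|u^2-\gamma^2|F\,du\right).$$
The choice of $\alpha$ makes $\int_S\chi F=0$, so $|\int_U\chi F|=|\int_{S\setminus U}\chi F|\lesssim\Lambda$. The integral in the error term is also $\lesssim\Lambda$, by (\ref{lapup}). The second part is therefore $\lesssim\Lambda/(1+|y|)$. We conclude that
\begin{equation}\label{knorm}
\|Q\|_2\lesssim\Lambda,\qquad d\int k^2\lesssim K^2 .
\end{equation}

\medskip\noindent{\it The lag densities.} The arcsine density at $u$ is at least $1/(\pi\sqrt{2(1+u)})$, and at least $1/(\pi\sqrt{2(1-u)})$. For $0<y<2$, the density of $\xi_2-\xi_1$ at $\pm y$ is thus at least
$$\frac1{2\pi^2}\int_{-1}^{1-y}\frac{du}{\sqrt{(1+u)(1-y-u)}}=\frac1{2\pi}.$$
Hence $q_l\ge1/(2\pi d)$ almost everywhere on $J_l$. It follows that
\begin{equation}\label{wl}
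e_l^2:=\E\,w_l(t_{j+l}-t_j)^2\le2\pi d\int_{J_l}k^2,\qquad\sum_le_l^2\lesssim K^2 .
\end{equation}

\medskip\noindent{\it The bias.} For a function $f$, let $f^L$ be its convolution with the Fej\'er kernel whose Fourier transform is $(1-|t|/L)_+$. Note that $L\ge nd$, and that $\|\phi\|_\infty\le d$ and $\|\phi\|_2^2\le d$ by (\ref{star}). The intervals $J_1,\ldots,J_{\lfloor n/2\rfloor}$ partition $[d,L)$. By Plancherel's theorem,
$$\E\widehat\Phi(x)=\alpha C(0)+\int_d^Lk(t)(1-t/L)C(t)\,dt=\alpha C(0)+\int Q\,\phi^L .$$
On the other hand, $\Phi(x)=\alpha C(0)+\int\chi\phi+\int_{S^c}(\psi-\alpha)\phi$. Therefore
\begin{equation}\label{bias}
\E\widehat\Phi(x)-\Phi(x)=\int(\chi^L-\chi)\phi+\int_{S^c}Q\,\phi^L-\int_{S^c}(\psi-\alpha)\phi .
\end{equation}

The step function $\chi$ has total variation $\lesssim1$, so its Fourier transform is $\lesssim1/|t|$. Hence $\|\chi^L-\chi\|_2^2\lesssim1/L$, and the first term in (\ref{bias}) is $\lesssim\sqrt{d/L}\le n^{-1/2}$ in modulus. The third term is at most $\int_{S^c}\phi\lesssim p\lesssim p\Lambda$ in modulus, by A4 and the Cauchy--Schwarz inequality.

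For the second term, write $\phi^L=(\phi\one_{S^c})^L+(\phi\one_S)^L$. The first summand has $L^2$ norm at most $p$. The tail of the Fej\'er kernel gives
$$(\phi\one_S)^L(y)\lesssim d\min\left\{1,\frac1{L\operatorname{dist}(y,S)}\right\},\qquad y\in S^c,$$
so the second summand has norm $\lesssim d/\sqrt L$ in $L^2(S^c)$. By (\ref{knorm}), the second term in (\ref{bias}) is $\lesssim\Lambda(p+d/\sqrt L)$ in modulus. Altogether,
$$\bigl|\E\widehat\Phi(x)-\Phi(x)\bigr|\lesssim K\left(n^{-1/2}+pd^{-1/2}\right).$$

\medskip\noindent{\it The variance.} Write $\widehat\Phi(x)=Y^\top AY$, where $Y$ is the vector of samples and $A$ is a symmetric matrix depending on the sampling times. Given the times, $Y$ is Gaussian with covariance matrix $\Sigma$. The conditional variance is then
$$2\operatorname{tr}(A\Sigma A\Sigma)\le2\|\Sigma\|^2\sum_{i,j}A_{ij}^2 .$$
Since $n-l\ge n/2$ in (\ref{estim}), we have $\E\sum A_{ij}^2\le(1+\sum_le_l^2)/n$. By Lemma~3 and (\ref{wl}), the expected conditional variance is $\lesssim K^2/n$.

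It remains to bound the variance of the conditional mean
$$T=\alpha C(0)+\sum_{l=1}^{\lfloor n/2\rfloor}\frac1{n-l}\sum_{j=1}^{n-l}w_l(t_{j+l}-t_j)\,C(t_{j+l}-t_j).$$
Let $C_l=\sup_{J_l}|C|$. Choose one point from each of finitely many $J_l$, with all the indices $l$ of the same parity, and adjoin the point $0$. These times satisfy A2. Each row of their covariance matrix has Euclidean norm at most $1+2\pi$, by Lemma~3. It follows that $\sum_lC_l^2\le2(1+2\pi)^2$.

Let $T_j$ be obtained from $T$ by deleting all terms that involve $t_j$. There are at most two such terms for each $l$. By Minkowski's inequality, the Cauchy--Schwarz inequality and (\ref{wl}),
$$\bigl\{\E(T-T_j)^2\bigr\}^{1/2}\le\frac4n\sum_lC_le_l\lesssim\frac Kn .$$
Now $T$ is a function of the independent variables $\xi_1,\ldots,\xi_n$, and $T_j$ does not depend on $\xi_j$. The Efron--Stein inequality \cite[Theorem~3.1]{BLM} therefore gives
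$$\operatorname{Var}T\le\sum_{j=1}^n\E(T-T_j)^2\lesssim\frac{K^2}n .$$
Adding the squared bias and the two parts of the variance completes the proof.\done

\end{document}
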